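# A Short Convergence Proof for the Continuous-Time Iterative Auction in Data Trading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao, Chen, and Liu proposed an iterative auction for a market of data owners, collectors, and users. Their main theorem says that, in the continuous-time limit of small step sizes, the allocation converges to the social optimum and the prices converge to the dual optimum. We give a short, self-contained proof in their setting: losses are convex, gains are concave, agents respond optimally to the prices, the auction is defined for all time, and there is a unique optimal allocation together with a dual optimal point. The proof compares the auction with a slightly faster copy of itself. It needs no invariance principle, energy identity, or strict convexity, and it bounds the constraint violation and the welfare loss at time $\tau$ by $O(1/\tau)$. We also show by example that, under these hypotheses alone, the continuous-time limit cannot be replaced by a small fixed step size.**

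***Index Terms*—Convergence, data trading, dual decomposition, gradient flow, iterative auction, social welfare.**

## I. Introduction

In a data market, owners release data, collectors gather them, and users buy them. Each agent pursues its own utility, which the system designer cannot observe. Cao, Chen, and Liu [1] coordinate such a market with an iterative auction, in the tradition of Kelly *et al.* [2] and Iosifidis *et al.* [3]. Their main result [1, Theorem 1] is that the allocation and the prices converge to the primal and dual optimal points of the welfare problem. They interpret its hypothesis of a small step size by passing to a differential equation, and their proof concerns that equation. We adopt the same interpretation.

Price adjustment of this kind has a long history. The discrete update is Uzawa's method [4], which has a short convergence proof for strongly convex objectives [5, Ch. 9]. For the related primal-dual dynamics, Cherukuri *et al.* [6] point out that the classical LaSalle principle does not apply directly, because the projection makes the vector field discontinuous. They prove convergence for strictly concave maximization by means of an invariance principle for discontinuous systems. In markets with indivisible goods, Finster *et al.* [7] show that fixed steps bring prices near equilibrium with high probability, while negotiations may still cycle with a persistent welfare loss.

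However, the model of [1] assumes only convexity, which raises two difficulties. First, the computation in [1] shows only that the distance to the optimal prices does not increase, and convergence of the prices is left to LaSalle's principle. Second, [1] infers convergence of the allocation from convergence of the marginal utilities. This needs a further argument when, for example, a loss function is linear.

The closest earlier work that can handle mere convexity is the theory of subgradient flows of Brézis [8] and Bruck [9]; see Muratori and Savaré [10] for a modern account. Inequality (11) and the speed bound (14) below are known results of that theory, and our last step for the prices is Opial's argument [11]. Our simplification is to obtain the speed bound from a single integration, by rescaling time, and to read off both conclusions from it. Time rescaling was used by Bénilan and Crandall [12] for homogeneous evolution equations and by Daneri and Savaré [13] for geodesic convexity. We are not aware of an earlier appearance of the present derivation. None of these results is assumed in our proofs.

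The contributions of this paper are as follows.

1) We give a short, elementary proof of the continuous-time convergence theorem under the hypotheses of [1]. It also gives explicit $O(1/\tau)$ bounds.
2) We show that the statement is false if read literally for a small fixed step size, even with strictly convex polynomial losses and a strictly concave polynomial gain. For completeness, we include the classical fixed-step result under strong convexity.
3) We show that the same proof covers the continuous-time auction for non-exclusive data, whose convergence is examined only numerically in [1].

Sections II and III recall the model and the mechanism. Section IV proves the theorem and discusses fixed step sizes. Section V treats non-exclusive data, and Section VI concludes.

## II. Model

In this section, we restate the market of [1] in vector notation.

### A. Data Agents

There are $M$ owners, $N$ collectors, and $L$ users. Owner $m$ holds $C_m$ units of data and authorizes collector $n$ to take $x_{mn}$ units. Collector $n$ takes $y_{mn}$ of them and sells $z_{nl}$ units to user $l$. The losses $U_m(\mathbf x_m)$ and $V_n(\mathbf y_n)$ are convex, and the gains $W_l(\mathbf z_l)$ are concave. Write $\mathbf w=(\mathbf X,\mathbf Y,\mathbf Z)$ for the allocation. The negative of the social welfare is the convex function

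$$F(\mathbf w)=\sum_m U_m(\mathbf x_m)+\sum_n V_n(\mathbf y_n)-\sum_l W_l(\mathbf z_l). \tag{1}$$

These functions are differentiable in [1]. We need only that $F$ is convex and lower semicontinuous. It may take the value $+\infty$, so sign restrictions on the amounts can be included in it.

### B. Social Welfare Maximization

Problem **SWM** is to minimize $F(\mathbf w)$ subject to $\mathbf g(\mathbf w)\preceq\mathbf 0$, where $\preceq$ is componentwise and the affine map $\mathbf g$ has components

$$\sum_n x_{mn}-C_m,\qquad \sum_l z_{nl}-\sum_m y_{mn},\qquad y_{mn}-x_{mn}. \tag{2}$$

The corresponding multipliers $\lambda_m,\mu_n,\eta_{mn}$ form the *price vector* $\mathbf p$, and the Lagrangian is $\mathcal L(\mathbf w,\mathbf p)=F(\mathbf w)+\mathbf p^T\mathbf g(\mathbf w)$.

As in [1], we assume throughout that **SWM** has an optimal point $\mathbf w^*$ and a dual optimal point $\mathbf p^*\succeq\mathbf 0$ satisfying the Karush-Kuhn-Tucker (KKT) conditions. In derivative-free form, this means that

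$$F^*:=F(\mathbf w^*)=\inf_{\mathbf w}\mathcal L(\mathbf w,\mathbf p^*)\quad\text{is finite.} \tag{3}$$

## III. The Auction Mechanism

In this section, we derive the two properties of the mechanism that the proof uses.

### A. The Agents' Problems

The designer announces $\mathbf p$. Owners, collectors, and users submit bids $s_{mn}$, $t_{mn}$, and $r_{nl}$, and are assigned

$$x_{mn}=\frac{\eta_{mn}-\lambda_m}{s_{mn}},\qquad y_{mn}=\frac{\mu_n-\eta_{mn}}{t_{mn}},\qquad z_{nl}=\frac{r_{nl}}{\mu_n}. \tag{4}$$

For these amounts, the owner receives $(\eta_{mn}-\lambda_m)^2/s_{mn}$, the collector receives $(\mu_n-\eta_{mn})^2/t_{mn}$, and the user pays $r_{nl}$. By (4), each payment is the amount times a *net price*, namely $\eta_{mn}-\lambda_m$, $\mu_n-\eta_{mn}$, or $\mu_n$. Hence the utilities of all agents add up to $-\mathcal L(\mathbf w,\mathbf p)-\sum_m\lambda_mC_m$. Each utility involves only that agent's own amounts. Therefore, all agents obtain their best amounts exactly when

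$$\mathbf w\ \text{ minimizes }\ \mathcal L(\cdot,\mathbf p). \tag{5}$$

The analysis in [1] takes the bids to satisfy their first-order conditions, and it divides by the net prices, so these are taken to be nonzero. This implies (5). Indeed, each amount in (4) then has a nonzero derivative with respect to its bid. Each utility is thus stationary in the agent's amounts, and hence maximal by concavity. We use only (5), which also allows corner solutions.

### B. Summary of Algorithm

In round $k$ of Algorithm 1 of [1], the prices $\mathbf p_k$ produce an allocation $\mathbf w_k$ satisfying (5). The designer then sets

$$\mathbf p_{k+1}=\big(\mathbf p_k+\alpha\,\mathbf g(\mathbf w_k)\big)^+, \tag{6}$$

where $\alpha>0$ is the step size and $(\cdot)^+$ is the componentwise positive part. For small $\alpha$, this update is replaced in [1, Eqs. (39)–(41)] by

$$\dot p_i=\begin{cases}g_i(\mathbf w),& p_i>0,\\ \max\{g_i(\mathbf w),0\},& p_i=0.\end{cases} \tag{7}$$

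A *run* of the auction is a locally absolutely continuous path $\mathbf p(\tau)\succeq\mathbf 0$, $\tau\ge0$, together with allocations $\mathbf w(\tau)$, such that (5) and (7) hold for $\tau>0$. Here $\dot{\mathbf p}$ is the right derivative. As in [1], the run is taken as given.

One may also allow (5) and (7) to fail on a null set of times. The proof is unchanged, provided that statements about $\mathbf w(\tau)$ and $\dot{\mathbf p}(\tau)$ are read outside that set.

## IV. Convergence of the Mechanism

In this section, we prove the main theorem, compare the proof with earlier ones, and explain the role of the step size. All norms of vectors are Euclidean.

### A. Convergence Analysis

By (7), the velocity of the prices bounds the violation of the constraints. The main task is therefore to show that the prices slow down.

*Theorem 1:* Let $F$ be convex and lower semicontinuous, and assume (3). Along every run, $\mathbf p(\tau)$ converges to a dual optimal point of **SWM**, and every limit point of $\mathbf w(\tau)$ as $\tau\to\infty$ is optimal. If the optimal point $\mathbf w^*$ is unique, then $\mathbf w(\tau)\to\mathbf w^*$. Moreover, with $R=\|\mathbf p(0)-\mathbf p^*\|$,

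$$\max_i g_i(\mathbf w(\tau))\le\frac R\tau,\qquad F(\mathbf w(\tau))\le F^*+\frac{R(R+\|\mathbf p^*\|)}{\tau}. \tag{8}$$

The statement in [1] refers to *the* primal and dual optimal points, and is the case in which both are unique.

*Proof:* For $\mathbf q\succeq\mathbf 0$, define the dual gap

$$G(\mathbf q)=F^*-\inf_{\mathbf v}\mathcal L(\mathbf v,\mathbf q).$$

Taking $\mathbf v=\mathbf w^*$ shows that $G\ge0$. By (3), its zeros are the dual optimal points. As a supremum of affine functions, $G$ is lower semicontinuous, so $e(\tau)=G(\mathbf p(\tau))$ is measurable.

By (7), we have $\mathbf g(\mathbf w)\preceq\dot{\mathbf p}$ and $\mathbf p^T\mathbf g(\mathbf w)=\mathbf p^T\dot{\mathbf p}$. Together with (5), this gives

$$G(\mathbf p)=F^*-F(\mathbf w)-\mathbf p^T\dot{\mathbf p},\qquad G(\mathbf q)\ge F^*-F(\mathbf w)-\mathbf q^T\dot{\mathbf p}. \tag{9}$$

In particular,

$$\mathbf g(\mathbf w)\preceq\dot{\mathbf p},\qquad F(\mathbf w)\le F^*-\mathbf p^T\dot{\mathbf p}, \tag{10}$$

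and subtracting the two relations in (9) yields

$$(\mathbf p-\mathbf q)^T\dot{\mathbf p}\le G(\mathbf q)-G(\mathbf p),\qquad\forall\,\mathbf q\succeq\mathbf 0. \tag{11}$$

*Step 1: Compare the run with the optimum.* With $\mathbf q=\mathbf p^*$, inequality (11) reads $\frac{d}{d\tau}\frac12\|\mathbf p-\mathbf p^*\|^2\le-e$. Thus $\|\mathbf p(\tau)-\mathbf p^*\|$ is nonincreasing, and

$$\int_0^\infty e\le\frac{R^2}{2}. \tag{12}$$

*Step 2: Compare the run with a faster copy.* Fix $c>1$. Apply (11) at time $c\tau$ with $\mathbf q=\mathbf p(\tau)$, and at time $\tau$ with $\mathbf q=\mathbf p(c\tau)$. Adding $c$ times the first inequality to the second gives, for almost every $\tau$,

$$\frac{d}{d\tau}\,\frac12\|\mathbf p(c\tau)-\mathbf p(\tau)\|^2\le(c-1)\big(e(\tau)-e(c\tau)\big). \tag{13}$$

The two copies start at the same point. Integrating, and then using $e\ge0$ and (12), we obtain

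$$\frac12\|\mathbf p(c\tau)-\mathbf p(\tau)\|^2\le(c-1)\left(\int_0^\tau e-\frac1c\int_0^{c\tau}e\right)\le\frac{(c-1)^2}{c}\cdot\frac{R^2}{2}.$$

Divide by $(c-1)^2\tau^2$ and let $c\downarrow1$ to get

$$\|\dot{\mathbf p}(\tau)\|\le R/\tau. \tag{14}$$

*Step 3: Pass to the limit.* By (11) with $\mathbf q=\mathbf p^*$ and (14), $e(\tau)\le R^2/\tau$ almost everywhere. The bounded path $\mathbf p(\tau)$ therefore has a limit point $\bar{\mathbf p}$ with $G(\bar{\mathbf p})=0$. Step 1 applies to $\bar{\mathbf p}$ in place of $\mathbf p^*$, so $\|\mathbf p(\tau)-\bar{\mathbf p}\|$ is nonincreasing. Hence $\mathbf p(\tau)\to\bar{\mathbf p}$.

Since $\|\mathbf p\|\le R+\|\mathbf p^*\|$, substituting (14) into (10) gives (8). By lower semicontinuity, every limit point of a path satisfying (8) is feasible and optimal.

Finally, suppose that $\mathbf w^*$ is unique. Let $\mathbf u(\tau)$ be the point of the segment $[\mathbf w^*,\mathbf w(\tau)]$ at distance $\min\{1,\|\mathbf w(\tau)-\mathbf w^*\|\}$ from $\mathbf w^*$. This path is bounded and, by convexity, also satisfies (8). Thus $\mathbf u(\tau)\to\mathbf w^*$, which forces $\mathbf w(\tau)\to\mathbf w^*$. ∎

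### B. Comparison With Earlier Proofs

The computation in [1, Eqs. (42)–(68)] establishes that $\|\mathbf p-\mathbf p^*\|$ is nonincreasing. Here this is the first line of Step 1. Steps 2 and 3 replace both the appeal to LaSalle's principle and the inference from marginal utilities. In particular, we do not need uniqueness of runs, continuous dependence on the initial prices, or invariance of limit sets, all of which enter the approach of [6].

The short classical proof for Uzawa's method, reproduced in Proposition 2, relies on strong convexity and so does not give Theorem 1.

The standard subgradient-flow route to (14), found in [8] and [10], has three ingredients. One first compares the path with its time translates to show that its speed is nonincreasing. One then shows that $e$ is locally absolutely continuous and satisfies the energy identity $\dot e=-\|\dot{\mathbf p}\|^2$, which requires a chain rule for the nonsmooth function $G$. Lastly, one combines the two facts in an integral estimate. Step 2 replaces all three by the integration of (13), and never differentiates $G$ or $e$.

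### C. Fixed Step Sizes

One might read "small enough" in [1, Theorem 1] as asserting that the discrete iteration (6) converges for every $\alpha$ below some threshold. This is false, even if the threshold may depend on the market and on the initial prices.

*Proposition 1:* There are a market with strictly convex polynomial losses and a strictly concave polynomial gain, satisfying (3), and an initial price vector with the following property. For every $\alpha_0>0$, there is an $\alpha\in(0,\alpha_0]$ for which neither the prices nor the allocations of (6) converge. All bids and net prices remain positive.

*Proof:* Take $M=N=L=1$, $C_1=2$, and

$$U(x)=x+\frac{(x-1)^4-1}{4},\qquad V(y)=\frac{y^2}{2},\qquad W(z)=2z-\frac{(z-1)^4-1}{4}.$$

The KKT conditions hold at $x=y=z=1$ and $(\lambda,\mu,\eta)=(0,2,1)$. At prices $(0,2+\delta,1+\delta)$ with $|\delta|<1$, the net prices are positive and the agents choose

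$$x=1+\delta^{1/3},\qquad y=1,\qquad z=1-\delta^{1/3},$$

where the cube root is real. These amounts lie in $(0,2)$, so the bids are positive and $\lambda$ stays at zero. For $\alpha\le1$, the update (6) gives prices of the same form, with

$$\delta_{k+1}=\delta_k-\alpha\,\delta_k^{1/3}\in(-1,1). \tag{15}$$

This map has $0$ as its only fixed point, and it interchanges the two points $\pm(\alpha/2)^{3/2}$.

Start from $\delta_0=1/2$, and assume without loss of generality that $\alpha_0\le1$. If the sequence $\delta_k(\alpha_0)$ does not converge, take $\alpha=\alpha_0$. Otherwise it tends to $0$, so $\delta_k(\alpha_0)<(\alpha_0/2)^{3/2}$ for some $k$. For this $k$, the continuous function $\alpha\mapsto\delta_k(\alpha)-(\alpha/2)^{3/2}$ is positive at $0$ and negative at $\alpha_0$. It therefore vanishes at some $\alpha\in(0,\alpha_0)$. With that step size, both the prices and the allocations alternate between two distinct values from round $k$ on. ∎

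A fixed-step theorem thus needs a hypothesis beyond those of [1]. The following result and its main estimate are classical [4], [5]. Let $\mathbf A$ be the linear part of $\mathbf g$, with spectral norm $\|\mathbf A\|$.

*Proposition 2:* In addition to the assumptions of Section II, suppose that $F-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$, and that $0<\alpha<2\sigma/\|\mathbf A\|^2$. Then the iterates of (6) satisfy $\mathbf w_k\to\mathbf w^*$, and $\mathbf p_k$ converges to a dual optimal point.

*Proof:* By (3), $\mathbf w^*$ minimizes $\mathcal L(\cdot,\mathbf p^*)$ and $\mathbf p^{*T}\mathbf g(\mathbf w^*)=0$. Hence $\mathbf p^*=(\mathbf p^*+\alpha\mathbf g(\mathbf w^*))^+$. Adding the strong convexity inequalities at the minimizers $\mathbf w_k$ and $\mathbf w^*$ gives

$$(\mathbf p_k-\mathbf p^*)^T\mathbf A(\mathbf w_k-\mathbf w^*)\le-\sigma\|\mathbf w_k-\mathbf w^*\|^2.$$

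Since $(\cdot)^+$ is nonexpansive,

$$\|\mathbf p_{k+1}-\mathbf p^*\|^2\le\|\mathbf p_k-\mathbf p^*\|^2-\alpha\big(2\sigma-\alpha\|\mathbf A\|^2\big)\|\mathbf w_k-\mathbf w^*\|^2.$$

Thus $\mathbf w_k\to\mathbf w^*$, and the distance from $\mathbf p_k$ to each dual optimal point is nonincreasing. If $g_i(\mathbf w^*)<0$, then by (6) the $i$th price is eventually zero. It follows that $\mathbf p_k^T\mathbf g(\mathbf w_k)\to0$. By lower semicontinuity of $F$, the nonnegative quantity $G(\mathbf p_k)=F^*-F(\mathbf w_k)-\mathbf p_k^T\mathbf g(\mathbf w_k)$ tends to zero. The prices now converge as in Step 3. ∎

## V. Extension to Non-Exclusive Data Trading

In the non-exclusive model of [1, Sec. V], collector $n$ serves its own set $\mathcal S_n$ of users, and user $l$ buys $z_{ml}$ units of the data of owner $m$. The components of $\mathbf g$ become

$$x_{mn}-C_m,\qquad y_{mn}-x_{mn},\qquad z_{ml}-y_{mn}\quad(l\in\mathcal S_n),$$

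with multipliers $\lambda_{mn}$, $\mu_{mn}$, and $\eta_{ml}$.

In Algorithm 2 of [1], the net prices of owners, collectors, and users are $\mu_{mn}-\lambda_{mn}$, $\sum_{l\in\mathcal S_n}\eta_{ml}-\mu_{mn}$, and $\eta_{ml}$. The utilities add up to $-\mathcal L(\mathbf w,\mathbf p)-\sum_{m,n}\lambda_{mn}C_m$, and the price update is again (6). Its continuous-time runs are therefore described by (5) and (7).

*Corollary 1:* If the non-exclusive welfare problem satisfies the assumptions of Theorem 1, then the conclusions of that theorem hold for every continuous-time run of the non-exclusive auction.

*Proof:* The only property of $\mathbf g$ used in the proof of Theorem 1 is that it is affine. ∎

## VI. Conclusion

We have proved the continuous-time convergence theorem of Cao, Chen, and Liu under its original convexity assumptions. One inequality, applied first to the optimum and then to a faster copy of the run, shows that the prices move at speed at most $R/\tau$. Asymptotic feasibility, efficiency, and convergence follow from this bound, for both exclusive and non-exclusive data. With a small fixed step size, convergence holds under strong convexity but can fail under strict convexity.
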